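# A Short Proof of the Error Bound for Monte Carlo Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai, Hsu, Lee, and Ngo bounded the error of Monte Carlo Value Iteration (MCVI) over a fixed set $B$ of beliefs. Their setting is a discounted POMDP with bounded rewards, finitely many actions and observations, and untruncated simulations. This paper proves their bound with one union bound and one telescoping sum. The proof is self-contained and needs no Bellman optimality equation, contraction property, or Lipschitz lemma for value functions. It allows any finite initial policy graph, whose size enters through a logarithm. The published bound for $t$ iterations follows when the graphs being backed up have at most $|B|t$ nodes. The original proof uses this condition tacitly, and an example shows that it cannot simply be dropped.

## 1 Introduction

Planning in a partially observable Markov decision process (POMDP) with continuous states involves two infinite spaces: the states, and the beliefs over them. The MCVI algorithm of Bai, Hsu, Lee, and Ngo [2] handles both by sampling. It grows a finite controller, using simulations to select one new node for each sampled belief in each iteration.

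The main theorem of [2], Theorem 2 there, bounds the gap between this controller's value and the optimal value. Its proof treats MCVI as a perturbation of exact value iteration. It therefore rests on the theory of exact value iteration: the optimal value function is a fixed point of a contraction, it can be approximated by α-functions, and it is Lipschitz.

We show that none of this theory is needed. Let an arbitrary policy run for $t$ steps. When $k$ steps remain, look at the node that MCVI built in iteration $k$ at the sampled belief nearest to the current one. The policy's next action, followed by the node we shall look at next, was one of the options available when that node was selected. So it cannot be much better than that node. Adding these $t$ comparisons proves the theorem.

The setting is that of [2]: bounded discounted rewards, finite action and observation sets, a fixed belief set, and simulations of infinite length. With the node count used in [2], we obtain the published bound with one constant slightly improved, simultaneously for all beliefs.

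Section 2 fixes notation and reviews earlier arguments. Section 3 describes the algorithm and gives the proof. Section 4 examines the roles of the initial graph and the belief set, and compares the proofs.

## 2 Background

### 2.1 Preliminaries on POMDPs

Let $S$ be a measurable state space, and let $A$ and $O$ be finite sets of actions and observations. Action $a_j$ in state $s_j$ earns the reward $R(s_j,a_j)$. It produces a new state $s_{j+1}$ and an observation $o_{j+1}$, whose joint law depends only on $(s_j,a_j)$. Assume $|R|\le R_{\max}$ with $R_{\max}>0$, and fix a discount factor $\gamma\in(0,1)$. Every discounted total reward then lies in $[-C,C]$, where

$$C=\frac{R_{\max}}{1-\gamma}.$$

A *belief* is a probability distribution on $S$. We write $\mathcal B$ for the set of all beliefs; any subset closed under Bayesian updating would serve equally well. For a bounded function $\alpha$ on $S$, put $b\cdot\alpha=\int\alpha\,db$. Thus $|(b-b')\cdot\alpha|\le\|b-b'\|_1\sup|\alpha|$.

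A *policy* $\pi$ chooses $a_j$ as a function of $o_1,\dots,o_j$. Once the initial belief is given, this includes every rule that maps beliefs to actions. With $s_0$ drawn from $b$, define

$$V_\pi(b)=\mathrm E\sum_{j\ge0}\gamma^jR(s_j,a_j),\qquad V^*(b)=\sup_\pi V_\pi(b).$$

### 2.2 Related Work

Pineau, Gordon, and Thrun [7] bounded the error of point-based value iteration with exact backups. They estimate the loss in one iteration and propagate it by contraction. Bai et al. [2] added the analysis of sampled backups. Lim, Hsu, and Lee [6] extended MCVI to macro-actions, and their analysis begins by re-establishing contraction and the α-vector representation. We know of no earlier proof of the MCVI bound that avoids contraction. Other work weakens the requirement that the sampled beliefs cover the whole belief space [4, 8].

The individual tools used below are known. The counting of candidate nodes comes from [2]. Moving the difference of two α-functions to a nearby belief comes from [7, Lemma 1]. Our tail estimate is a special case of Hoeffding's inequality [3], and applying it to a difference of scores is standard in learning theory. The telescoping sum is a form of the performance difference identity of Kakade and Langford [5]. The closest argument in spirit is the analysis of policy search by dynamic programming by Bagnell, Kakade, Ng, and Schneider [1], which compares a policy built backwards in time with an arbitrary reference policy. Our contribution is to choose the nodes along the reference trajectory so that each term of the sum is a comparison that MCVI has already made.

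## 3 The Error of Monte Carlo Value Iteration

### 3.1 Policy Graphs

A *policy graph* $G$ is a finite nonempty set of nodes. Each node carries an action $a$ and a successor map $f\colon O\to G$. At that node, the controller performs $a$, observes $o$, and moves to $f(o)$. Let $\alpha_v(s)$ be the expected discounted total reward from node $v$ and state $s$. The value of the graph is

$$V_G(b)=\max_{v\in G}\,b\cdot\alpha_v .$$

Each starting node defines a policy, so $V_G\le V^*$.

A *candidate* over $G$ is any pair $c=(a,f)$ with $a\in A$ and $f\colon O\to G$. There are $|A||G|^{|O|}$ of them. Adding $c$ to $G$ as a new node leaves the old α-functions unchanged, and the new node has

$$\alpha_c(s)=R(s,a)+\gamma\,\mathrm E\big[\alpha_{f(o)}(s')\mid s,a\big],\tag{1}$$

where $s'$ and $o$ are the next state and observation. All these functions take values in $[-C,C]$.

### 3.2 MC-Backup

The *MC-backup* of $G$ at a belief $b$ with $N$ samples [2, Algorithm 1] has two stages.

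1. For each $a\in A$ and $i=1,\dots,N$, draw $s$ from $b$ and simulate $a$. This gives a reward $r_{a,i}$, a state $s'$, and an observation $o_{a,i}$. For each $v\in G$, simulate the controller from $v$ and $s'$, and record the discounted total reward $W_{a,i,v}$.
2. Add to $G$ a candidate $c=(a,f)$ that maximizes the score $\sum_{i=1}^N X_i(c)$, where
$$X_i(c)=r_{a,i}+\gamma\,W_{a,i,f(o_{a,i})}.$$

The second stage needs no enumeration of candidates. For each $a$ and $o$, the algorithm takes $f(o)$ to be a node $v$ maximizing $\sum_{i:\,o_{a,i}=o}W_{a,i,v}$, and it then picks the best action.

As in the analysis in [2], simulations use fresh randomness and are not truncated. Hence the vectors $X_1,\dots,X_N$ are independent, and

$$|X_i(c)|\le C,\qquad \mathrm E\,X_i(c)=b\cdot\alpha_c.\tag{2}$$

We use nothing else about the samples. In particular, scores of different candidates may be dependent, and $W_{a,i,v}$ may be replaced by an average of several runs or by $\alpha_v(s')$ itself.

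### 3.3 The Error Bound

Fix an initial graph $G_0$ and a finite nonempty set $B\subseteq\mathcal B$, and let

$$\delta_B=\sup_{b\in\mathcal B}\,\min_{b'\in B}\|b-b'\|_1 .$$

Iteration $k$ performs an MC-backup of $G_{k-1}$ at every point of $B$. Adding all the selected nodes to $G_{k-1}$ gives $G_k$. Write $V_k=V_{G_k}$.

**Theorem 1.** *Let $t\ge1$ and $\tau\in(0,1)$. Let $n$ be a nonrandom upper bound on $|G_{t-1}|$, for example $|G_0|+(t-1)|B|$, and put*

$$\epsilon=\sqrt{\frac2N\,\ln\frac{t\,|B|\,|A|\,n^{|O|}}{\tau}}.$$

*With probability at least $1-\tau$, all $b\in\mathcal B$ satisfy*

$$0\le V^*(b)-V_t(b)\le\frac{2C(\epsilon+\delta_B)}{1-\gamma}+2C\gamma^t.$$

The proof in [2] takes $n=|B|t$ in its inequality (11). This is valid whenever $|G_0|\le|B|$, and in particular for the single-action initial policy suggested there. With this $n$, Theorem 1 gives

$$
\begin{aligned}
|V^*(b)-V_t(b)|\le{}&\frac{2R_{\max}}{(1-\gamma)^2}\sqrt{\frac{2\big((|O|+1)\ln(|B|t)+\ln|A|+\ln(1/\tau)\big)}{N}}\\
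&+\frac{2R_{\max}}{(1-\gamma)^2}\,\delta_B+\frac{2\gamma^tR_{\max}}{1-\gamma}.
\end{aligned}\tag{3}
$$

This is Theorem 2 of [2], with $\ln|A|$ in place of the larger $\ln(2|A|)$.

The only auxiliary fact is a case of Hoeffding's inequality, which we prove for completeness.

**Lemma 1.** *If $Y_1,\dots,Y_N\in[-1,1]$ are independent and $\mathrm E\,Y_i\le-\epsilon<0$, then $\Pr(\sum_iY_i\ge0)\le e^{-N\epsilon^2/2}$.*

*Proof.* By convexity, $e^{\epsilon y}\le\cosh\epsilon+y\sinh\epsilon$ on $[-1,1]$. So

$$\mathrm E\,e^{\epsilon Y_i}\le\cosh\epsilon-\epsilon\sinh\epsilon=1-\int_0^\epsilon x\cosh x\,dx\le1-\epsilon^2/2\le e^{-\epsilon^2/2}.$$

Apply Markov's inequality to $\prod_ie^{\epsilon Y_i}$. □

*Proof (Theorem 1).* In a backup at $b'\in B$, call a candidate $u$ *bad* if some candidate $c$ has $b'\cdot(\alpha_c-\alpha_u)>2C\epsilon$. To be selected, $u$ must score at least as high as $c$. Given the earlier iterations, this has probability at most $e^{-N\epsilon^2/2}$, by (2) and Lemma 1 with $Y_i=(X_i(u)-X_i(c))/(2C)$. There are $t|B|$ backups, each with at most $|A|n^{|O|}$ candidates. By the choice of $\epsilon$, with probability at least $1-\tau$ no bad candidate is ever selected. Fix graphs $G_0,\dots,G_t$ for which this is so.

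Now run any policy $\pi$ from any $b\in\mathcal B$; all expectations below refer to this run. Let $b_j$ be the law of $s_j$ given $o_1,\dots,o_j$. Let $b_j'$ be the point of $B$ nearest to $b_j$, with ties broken in a fixed order. For $0\le j<t$, let

$$u_j=\text{the node selected at }b_j'\text{ in iteration }t-j,$$

and let $u_t$ be a fixed node of $G_0$.

Condition on $o_1,\dots,o_j$, where $j<t$. Then $a_j$ and $u_j$ are determined, and $u_{j+1}=f(o_{j+1})$ for some map $f\colon O\to G_{t-j-1}$, defined arbitrarily on observations of probability zero. Thus $c=(a_j,f)$ was a candidate in the backup that selected $u_j$. By (1),

$$
\begin{aligned}
\mathrm E\big[R(s_j,a_j)+\gamma\alpha_{u_{j+1}}(s_{j+1})-\alpha_{u_j}(s_j)\,\big|\,o_1,\dots,o_j\big]
&=b_j\cdot(\alpha_c-\alpha_{u_j})\\
&\le2C\big(\epsilon+\|b_j-b_j'\|_1\big),
\end{aligned}
$$

because $u_j$ is not bad at $b_j'$ and $|\alpha_c-\alpha_{u_j}|\le2C$. Multiply by $\gamma^j$, take expectations, and sum over $j<t$. The left side telescopes to

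$$\mathrm E\Big[\sum_{j<t}\gamma^jR(s_j,a_j)+\gamma^t\alpha_{u_t}(s_t)\Big]-b\cdot\alpha_{u_0}.$$

The expectation here is at least $V_\pi(b)-2C\gamma^t$, since $\alpha_{u_t}\ge-C$ and the rewards from time $t$ on contribute at most $C\gamma^t$ to $V_\pi(b)$. Therefore

$$V_\pi(b)-b\cdot\alpha_{u_0}\le2C\sum_{j<t}\gamma^j\big(\epsilon+\mathrm E\|b_j-b_j'\|_1\big)+2C\gamma^t.\tag{4}$$

Finally, $\|b_j-b_j'\|_1\le\delta_B$ and $b\cdot\alpha_{u_0}\le V_t(b)\le V^*(b)$. Take the supremum over $\pi$. □

## 4 Discussion

### 4.1 The Initial Graph

The statement in [2] does not restrict the size of $G_0$, although its proof does. The following example shows that no proof can cover initial graphs of unrestricted size with the published bound.

**Proposition 1.** *Suppose that each $W_{a,i,v}$ comes from one run with fresh randomness, as in Section 3.2. There is a three-state POMDP with the following property. For any $B$, $t\ge1$, and $N$, a suitable $G_0$ makes the probability that $V^*(b)-V_t(b)\ge1/4$ for all $b$ arbitrarily close to one.*

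*Proof.* Take $S=\{-1,\tfrac12,1\}$, $R(s,a)=s$, $\gamma=\tfrac12$, and a single observation. The action SAFE leads to state $\tfrac12$. The action GAMBLE leads to $1$ or $-1$ with equal probability. Let $G_0$ consist of $m$ GAMBLE nodes, each its own successor.

A run from $s'$ that starts at a SAFE node earns at most $s'+\tfrac34$. A run that starts in $G_0$ wins its first four gambles with probability $\tfrac1{16}$, and then earns at least $s'+\tfrac78$. There are $2|B|t$ pairs consisting of a backup and an action. With probability at least

$$1-2|B|t\,(1-16^{-N})^m,$$

each pair has a node of $G_0$ whose $N$ runs all begin with four wins. This probability tends to one as $m\to\infty$.

On this event, no SAFE node is ever chosen as a successor. From every starting node, the controller then gambles from its second action on, so $V_t(b)\le\mathrm E\,s_0+\tfrac14$. Always playing SAFE earns $\mathrm E\,s_0+\tfrac12$. □

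For this POMDP and $\tau=\tfrac12$, we can choose $B$, then $t$, then $N$ so that the published bound is below $\tfrac14$. It therefore fails for large $m$.

### 4.2 The Belief Set

Inequality (4) says more than Theorem 1 in two ways. First, it names a good starting node: the one selected in the last iteration at the point of $B$ nearest to $b$. No maximization over the graph is needed.

Second, to compete with $\pi$, the set $B$ only has to be close, in discounted expectation, to the beliefs that $\pi$ visits. This is in the spirit of [4] and of the discounted occupancy discussed in [8, Section 3.2]. The distinction matters for continuous states. Suppose that $\mathcal B$ contains a belief concentrated on each of infinitely many disjoint sets $S_1,S_2,\dots$. Then $\max_{b'\in B}b'(S_k)\to0$, so $\delta_B=2$ and (3) is uninformative. The expected distances in (4) can still be small.

### 4.3 Comparison of the Proofs

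| Task | Proof in [2] | Proof above |
|---|---|---|
| Sampling error | Two-sided estimates for all candidates, a comparison of the true and empirical maximizers, and a second union bound over backups | One one-sided comparison per bad candidate, and one union bound |
| Beliefs outside $B$ | Approximation of $V^*$ by α-functions, and a Lipschitz lemma (proof omitted there) applied to $V^*$ and $V_t$ | The bound $\lvert\alpha_c-\alpha_{u_j}\rvert\le2C$, used once |
| Link to optimality | The Bellman operator $H$, its expression as a maximum over candidates, $V^*=HV^*$, and contraction | The definition of $V^*$ as a supremum |
| Accumulation of error | A recurrence for the error on $B$, with transfers between $B$ and $\mathcal B$ | One telescoping sum |

One could shorten the original proof by substituting the one-step estimate of [7] for the Lipschitz lemma. That version would still need the entire third row and an error recurrence. The proof above uses no structural property of $V^*$, not even the existence of an optimal policy.

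## 5 Conclusion

The error bound for MCVI follows from two observations. With high probability, no backup selects a candidate that is much worse than another. Every step of every policy can then be matched with a candidate in one of those backups. Like the original theorem, the result concerns backups over a fixed belief set. It does not analyze the heuristic belief search or the particle filtering in the implementation of [2].
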